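# Semi-Strong Solving Without Move Ordering: Node Counts Optimal up to a Constant on Every Game Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-strong solution gives exact values and canonical optimal responses on the region $R$ reached when one player is optimal and the other is unrestricted. Takizawa's reopening alpha–beta constructs one with $O(d\,b^{d/2})$ node visits on a uniform tree, assuming ideal move ordering. We determine the number of visits needed without either assumption.

Consider any finite game tree whose shape is known and whose real payoffs are hidden, with ties broken by a fixed move order. Let $\Phi(R)$ be $|R|$ plus the sum, over all moves leaving $R$, of the optimal randomized cost of refuting that move in a win/loss game. We give a randomized solver that never errs and visits $O(\Phi(R))$ nodes in expectation, with an absolute constant. Every solver that never errs needs $\Phi(R)$ expected visits on some input with the same region.

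On every tree, our cost is at most a constant times the worst-case expected cost of one null-window alpha–beta search with random move order. On uniform trees with fixed $b$, semi-strong solving has the same worst-case randomized complexity, up to a constant, as determining the winner. All bounds count node visits, not other computation.

## 1 Introduction

A game can be solved to several standards. A weak solution secures the initial value, and a strong solution covers every reachable position. Takizawa (2026) introduced *semi-strong solving* between the two. One player follows a canonical optimal policy, the other moves freely, and every position that can arise must be evaluated exactly. These positions, taken over both choices of optimal player, form the *certified region* $R$.

Takizawa's reopening alpha–beta visits $O(d\,b^{d/2})$ nodes on a uniform tree of branching factor $b$ and depth $d$. This is a factor of order $d$ above the minimal alpha–beta tree (Knuth and Moore 1975). The analysis assumes that values are distinct and that the best move is always searched first. The second assumption is strong, since the best moves are part of what the solver has to find.

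We remove these assumptions, and uniformity as well. Let $\partial R$ be the set of positions reached by a move that leaves $R$. For $c\in\partial R$, let $r(c)$ be the optimal worst-case expected cost of proving that the move to $c$ loses, when the subtree at $c$ has win/loss payoffs. Our main result, Theorem 3.8, identifies the cost of semi-strong solving with region $R$, up to an absolute constant, as

$$
\Phi(R)=|R|+\sum_{c\in\partial R} r(c).
$$

One randomized solver attains this bound for all regions of a given tree. The lower bound holds even for a solver tailored to the particular region. Thus discovering the policy and its exact values costs only a constant factor more, in the worst case, than checking a correct guess of the policy. The solver knows the shape of the tree and is charged for node visits only.

**An Informal Size Comparison.** Table 1 compares the bounds. Here

$$
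\lambda_b=\frac{b-1+\sqrt{b^2+14b+1}}4
$$

is the growth rate of optimal randomized win/loss search (Snir 1985; Saks and Wigderson 1986). For example, $\lambda_2^2<2.85$. The first row shows that the idealized count cannot be lowered, so any improvement must come from weaker assumptions.

*Table 1. Node visits for semi-strong solving with unrestricted payoffs. The branching factor $b$ is fixed. The last two rows give worst-case expected costs.*

| Setting | Reopening alpha–beta | This paper |
|---|---|---|
| Uniform tree, ideal ordering | $O(d\,b^{d/2})$ | $\Theta(d\,b^{d/2})$ |
| Uniform tree, no ordering information | $\Omega(3^{d/2})$ for $b=2$ with random order (Section 4.1) | $\Theta(\lambda_b^d)$ |
| Any tree and region, no ordering information | Not analyzed | $\Theta(\Phi(R))$ |

Apart from Takizawa's paper, the closest work concerns the value of the root. Saks and Wigderson (1986) analyzed randomized search with Boolean and with general payoffs, obtaining optimal algorithms for uniform trees. Ben Daniel (2026) extended their binary-tree lower-bound exponent to all read-once formulas.

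A root evaluator does not immediately give our bound. If it is called afresh at every decision in $R$, nested subtrees are paid for many times. We use a best-first search that estimates values only at selected *checkpoints*, whose cost can be charged to the terms of $\Phi(R)$.

**Contributions.** We prove matching upper and lower bounds for every tree and every certified region (Section 3). We then compare semi-strong solving with alpha–beta, recover Takizawa's bound, and prove it tight (Section 4). We also exhibit nonuniform trees on which semi-strong solving must cost a factor of order $d$ more than weak solving.

## 2 Preliminaries and Definitions

### 2.1 Game Model and Search Cost

Let $T$ be a finite rooted tree with ordered children, and let $T_v$ be the subtree at $v$. Each internal node belongs to Max or Min. Turns need not alternate. A *uniform* tree has alternating turns, $b\ge2$ children at each internal node, and all leaves at depth $d$.

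An *assignment* $x$ gives each leaf a real payoff to Max, and $V(v)$ is the minimax value of $v$. The *canonical child* of an internal node is its first optimal child. This is the tie-breaking rule of reopening alpha–beta. The order of the children need not carry any information about payoffs.

An algorithm knows $T$ but not $x$. It may visit the root or any child of a visited node, and visiting a leaf reads its payoff. Its *cost* is the number of distinct nodes visited. In upper bounds we freely charge repeated visits again.

### 2.2 The Certified Region and Its Boundary

For a set $X$ of nodes, $\partial X$ is the set of nodes outside $X$ whose parent is in $X$.

Let $R_{\max}(v)$ be the smallest set that contains $v$, every child of each of its Min nodes, and the canonical child of each of its Max nodes. Define $R_{\min}(v)$ by exchanging the players. We omit $v$ when it is the root. The certified region is $R=R_{\max}\cup R_{\min}$.

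**Definition 2.1 (Solver).** A *solver* is a randomized algorithm that halts with probability one and outputs $R_{\max}$, $R_{\min}$, and $V(v)$ for every $v\in R$. Its output must be correct whatever its random choices.

The two sets specify all required canonical moves, so this output is a semi-strong solution in Takizawa's sense.

The *principal variation* $\Pi=R_{\max}\cap R_{\min}$ is the path of canonical children from the root. For $g\in\partial\Pi$, put $R(g)=R_{\max}(g)$ if Min owns the parent of $g$, and $R(g)=R_{\min}(g)$ otherwise. Then we have disjoint unions

$$
R=\Pi\ \cup\bigcup_{g\in\partial\Pi}R(g),
\qquad
\partial R=\bigcup_{g\in\partial\Pi}\partial R(g).
\tag{1}
$$

### 2.3 Refutation Cost

Give $T_v$ payoffs in $\{0,1\}$. The leaves read so far *refute Max* if $T_v$ has value $0$ even when all unread leaves are set to $1$.

**Definition 2.2 (Refutation cost).** For a randomized search of $T_v$, consider the expected cost incurred until Max is refuted, maximized over Boolean assignments with $V(v)=0$. Let $r_{\max}(v)$ be the minimum of this quantity over all searches. Define $r_{\min}(v)$ symmetrically. For a non-root node $c$, let $r(c)$ be $r_{\max}(c)$ if Max owns its parent and $r_{\min}(c)$ otherwise. Put

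$$
\Phi(R)=|R|+\sum_{c\in\partial R}r(c).
$$

Refutation costs are at least $1$ and depend only on the tree. There are finitely many Boolean assignments, and finitely many deterministic searches without repeated visits. The minimum is therefore attained. By the minimax principle (Yao 1977), there is also a *hard distribution* on assignments with $V(v)=0$ under which every search needs expected cost at least $r_{\max}(v)$ to refute Max. The same holds for Min.

## 3 Methods

We first prove the lower bound. We then solve one orientation using auxiliary value estimators, construct those estimators from refutations, and combine the two orientations.

### 3.1 What Every Solver Must Visit

**Proposition 3.1 (Lower bound for each region).** Fix $T$ and sets $R_{\max},R_{\min}$ arising from some assignment. Every solver has expected cost at least $\Phi(R)$ on some assignment with these same sets and with payoffs in $\{-2,-1,0,1,2\}$. This holds even if the solver need only be correct for payoffs in this set.

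*Proof.* Use the decomposition (1). Give the leaf of $\Pi$ payoff $0$. Give the leaves of $T$ in $R(g)$ payoff $1$ if Min owns the parent of $g$, and payoff $-1$ otherwise. Independently for each $c\in\partial R$, draw an assignment of $T_c$ from the hard distribution for $r(c)$, writing $-2$ for $0$ and $2$ for $1$.

A move out of $R$ now has value $-2$ if Max makes it and $2$ if Min makes it. Hence every node of $R(g)$ has the value given to the leaves in $R(g)$, and every node of $\Pi$ has value $0$. Each prescribed canonical move is strictly best, so $R_{\max}$ and $R_{\min}$ are as required.

When the solver halts, its output must be correct for every completion of the leaves it has read. It has therefore read every leaf in $R$, because these payoffs are part of the output. Every node of $R$ is an ancestor of such a leaf, so it has visited all of $R$.

Now let $c\in\partial R$ have a Max parent, whose value is $1$. If the leaves read in $T_c$ did not refute Max, setting its unread leaves to $2$ would change the parent's value to $2$. So they do refute Max. The case of a Min parent is symmetric.

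By sampling all payoffs outside $T_c$ privately, we turn the solver into a refuting search for $T_c$. Its expected cost inside $T_c$ is thus at least $r(c)$. These subtrees are disjoint from each other and from $R$. The expected total is at least $\Phi(R)$, and some assignment in the support costs at least this much. ∎

### 3.2 Best-First Search with Checkpoints

In this subsection Max is the optimal player. The other orientation is symmetric.

**Definition 3.2 (Upper estimator).** An *upper estimator* at $v$ is a randomized process on $T_v$ that visits at most one node per step and maintains a *report*. The report starts at $+\infty$, never increases, and is never below $V(v)$. The process has *settled* once its report equals $V(v)$. The number of steps until then is its *settling time*.

An estimator need not know that it has settled. Suppose that every node $v$ has an upper estimator and a given number $a(v)\ge1$, intended as a bound on its expected settling time.

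#### 3.2.1 Algorithm Description

We define numbers $e(v)$ and $n(v)$ from the leaves upward. At a leaf, $e(v)=1$. At an internal node, let $s(v)=\sum_c e(c)$, summed over the children, and put

$$
\bigl(n(v),e(v)\bigr)=
\begin{cases}
\bigl(\lfloor s(v)/2\rfloor,\ 1+3a(v)\bigr), & s(v)>6a(v),\\
\bigl(0,\ 1+s(v)\bigr), & s(v)\le 6a(v).
\end{cases}
$$

In the first case $v$ is a *checkpoint*. Both cases give

$$
e(v)\le 7a(v),\qquad n(v)+e(v)\le 1+s(v).
\tag{2}
$$

The first inequality also holds at leaves.

Algorithm 1 attaches one resumable process to each node. Processes and estimators use independent random bits. A process learns nothing from its parent or siblings, so pausing it does not affect its behavior.

**Algorithm 1.** The process $\mathrm{Solve}(v)$.

1. Visit $v$, using one step. If $v$ is a leaf, report its payoff and finish.
2. Run the estimator at $v$ for $n(v)$ steps.
3. If Max owns $v$, call the first child with the largest current report the *leader*. While the leader is unfinished, advance it by one step and recompute the leader. Then finish.
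4. If Min owns $v$, let $k_c$ be the number of steps taken so far by child $c$. While some child is unfinished, advance by one step an unfinished child minimizing $(k_c+1)/e(c)$. Then finish.

An unstarted process reports $+\infty$. At an internal node, let $w_v$ be the maximum or minimum of the children's reports, according to the owner. The report $u_v$ is the smaller of $w_v$ and the latest report of the estimator at $v$. Updating reports and testing whether to finish take no steps and happen immediately after each step.

Following the largest upper bound is the principle of SSS\* (Stockman 1979). Balancing expenditure among subtrees appears in the work of Charikar et al. (2002) on priced information. The purpose of the checkpoints is to make every process settle quickly, even if it would take long to finish. A wrong move is then abandoned early.

#### 3.2.2 Correctness and Complexity Analysis

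**Proposition 3.3 (One orientation).** The process $\mathrm{Solve}(v)$ is an upper estimator. It always finishes, and it then determines $R_{\max}(v)$ and all values on that set.

Let $\tau_v$ be its settling time and $S_v$ its total number of steps. Suppose that, on the given assignment, the estimator at each node $y$ of $T_v$ has expected settling time at most $a(y)$. Then

$$
\mathbb E\tau_v\le e(v),
\tag{3}
$$

$$
\mathbb E S_v+e(v)\le 2|R_{\max}(v)|+14\sum_{c\in\partial R_{\max}(v)}a(c).
\tag{4}
$$

*Proof.* We use induction on the height of $v$. All claims hold at a leaf.

*Correctness.* The report $u_v$ never increases and is at least $V(v)$, by the same properties of the reports from which it is formed. The loop ends because it advances only unfinished children, each of which takes boundedly many steps.

At a Max node, suppose the leader $c$ has settled. Every child $c'$ then satisfies

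$$
V(c')\le u_{c'}\le u_c=V(c),
$$

and the second inequality is strict if $c'$ precedes $c$. Therefore

$$
\text{a settled leader is the canonical child, and then } w_v=V(v).
\tag{5}
$$

A finished child has settled. So a Max process finishes with the exact value and with its canonical child as finished leader. A Min process finishes with all children finished. In both cases the children supply the rest of the output.

*Settling time.* Let $\tau'$ be the number of loop steps until $w_v=V(v)$. We claim that $\mathbb E\tau'\le s(v)$.

At a Max node, (5) shows that each of these steps goes to an unsettled child. Hence $\tau'\le\sum_c\tau_c$, and the claim follows by induction.

At a Min node, fix an optimal child $c$ and consider the moment at which it takes its $\tau_c$-th step. At that moment $w_v=V(v)$. Any earlier step of a child $c'$ was selected while $c$ was unfinished and $k_c+1\le\tau_c$. Thus $k_{c'}/e(c')\le\tau_c/e(c)$ for every child $c'$. Summing gives $\tau'\le\tau_c\,s(v)/e(c)$, and the claim again follows by induction.

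If $v$ is not a checkpoint, then $\tau_v\le1+\tau'$, which proves (3). At a checkpoint, let $\eta$ be the settling time that its estimator would have if run indefinitely. Markov's inequality gives

$$
\Pr[\eta>n(v)]\le\frac{a(v)}{n(v)+1}\le\frac{2a(v)}{s(v)}.
$$

Also $\tau_v\le1+\eta+\mathbf 1[\eta>n(v)]\,\tau'$, and $\eta$ and $\tau'$ are independent. Hence

$$
\mathbb E\tau_v\le1+a(v)+2a(v)=e(v).
$$

*Total time.* Put $F(v)=\mathbb ES_v+e(v)$, so that $F=2$ at a leaf. At a Min node, $S_v=1+n(v)+\sum_cS_c$. By (2),

$$
F(v)\le2+\sum_cF(c).
$$

At a Max node with canonical child $c^\star$, statement (5) shows that no other child is advanced after it settles. Hence

$$
S_v\le1+n(v)+S_{c^\star}+\sum_{c\ne c^\star}\tau_c.
$$

By (2) and (3),

$$
F(v)\le2+F(c^\star)+2\sum_{c\ne c^\star}e(c).
$$

Unrolling the two recurrences and using $e(c)\le7a(c)$ proves (4). ∎

### 3.3 Estimators from Refutations

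An estimator can guess the value and then try to refute everything above it. The guess may be wrong, because only proved bounds are reported. We therefore need three facts about search with bounded error.

In Lemmas 3.4–3.6, some internal nodes may be declared *free*, so that visiting them costs nothing. Let $B(T)$ be the least integer $q$ such that some randomized algorithm always costs at most $q$ and finds the root value with error at most $1/3$ on every Boolean assignment. Nodes are *incomparable* if neither is an ancestor of the other.

**Lemma 3.4 (Disjoint subtrees).** There is an absolute constant $K$ such that the following hold.

(a) If $v_1,\dots,v_k$ are pairwise incomparable and their pairwise lowest common ancestors all belong to one player, then $\sum_iB(T_{v_i})\le K\,B(T)$.

(b) For $\theta>0$, a set of pairwise incomparable nodes with $B(T_v)\ge\theta$ has at most $(K\,B(T)/\theta)^2$ members.

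**Lemma 3.5 (Subtrees along a path).** Let $P$ be a downward path of internal nodes starting at the root, with total cost $w$. Then

$$
B(T)\le w+216\sum_{c\in\partial P}B(T_c).
$$

**Lemma 3.6 (Guessing a value).** There is an absolute constant $L$ such that, for payoffs in any totally ordered set, the root value can be found with probability at least $2/3$ at a cost that never exceeds $L\,B(T)$.

Full proofs are in Appendix A. The first adapts the AND-composition argument of Göös et al. (2018). The second uses random-walk tests of the kind used in noisy computation (Feige et al. 1994). The third follows Chan's (1999) method for reducing optimization to decision. Cleve, Gavinsky, and Yonge-Mallo (2007) also use random pivots for minimax values, in a quantum setting.

**Lemma 3.7 (Estimators).** There is an absolute constant $L'\ge1$ such that every node $v$ has an upper estimator whose expected settling time is at most $L'\,r_{\max}(v)$ on every assignment.

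*Proof.* Write $\rho=r_{\max}(v)$. On a Boolean assignment, run an optimal refuting search for $\lfloor3\rho\rfloor$ visits and answer $0$ exactly if it succeeds. By Markov's inequality the error is at most $1/3$, so $B(T_v)\le3\rho$.

The estimator reports the minimax value of $T_v$ with its unread leaves set to $+\infty$. It works in independent rounds. Each round obtains a guess $t$ from Lemma 3.6, then runs the refuting search for $\lfloor2\rho\rfloor$ visits on the Boolean payoffs $\mathbf 1[x>t]$.

With probability at least $\frac23\cdot\frac12$, the guess is $V(v)$ and the refutation succeeds. The report is then at most $t$, so the estimator has settled. A round takes at most $(3L+2)\rho$ steps. We may take $L'=3(3L+2)$. ∎

### 3.4 The Optimal Node Count

Running Algorithm 1 from the root for both players produces a semi-strong solution. However, (4) would then also charge refutation costs for the moves leaving $\Pi$, which stay inside $R$. We avoid these terms by guessing $\Pi$ first.

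**Theorem 3.8 (Optimal semi-strong solving).** There is an absolute constant $C$ such that, for every finite game tree $T$ in the model of Section 2:

(i) Some solver has expected cost at most $C\,\Phi(R)$ on every real assignment, where $R$ is the certified region of that assignment.

(ii) For every solver and every region $R$ that arises on $T$, some assignment with region $R$ and payoffs in $\{-2,-1,0,1,2\}$ forces expected cost at least $\Phi(R)$.

*Proof.* Part (ii) follows from Proposition 3.1. For (i), assume that $T$ is not a single leaf. Use Algorithm 1 with the estimators of Lemma 3.7 and $a(v)=L'r_{\max}(v)$, together with its symmetric version for Min. All implicit constants below are absolute.

*Step 1: a value guess is affordable.* For $g\in\partial\Pi$, put

$$
\Phi_g=|R(g)|+\sum_{c\in\partial R(g)}r(c).
$$

By (1), $\Phi(R)=|\Pi|+\sum_g\Phi_g$. In the orientation that defines $R(g)$, inequality (4) gives

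$$
\mathbb ES_g+e(g)\le14L'\,\Phi_g.
\tag{6}
$$

The number $e(g)$ does not depend on the payoffs in $T_g$, and (3) holds for every assignment. So on any Boolean assignment, the report of $\mathrm{Solve}(g)$ after $\lfloor3e(g)\rfloor$ steps is exact with probability at least $2/3$. Hence $B(T_g)\le3e(g)=O(\Phi_g)$. Lemma 3.5, applied to the internal nodes of $\Pi$, now gives

$$
B(T)=O(\Phi(R)).
\tag{7}
$$

*Step 2: a value guess identifies $\Pi$.* Encode the path to each leaf as a sequence. Write $-i$ for a move to the $i$-th child of a Max node and $+i$ for a move to the $i$-th child of a Min node. Replace each payoff by the pair (payoff, sequence), ordered lexicographically.

Among children whose original values tie, the owner now strictly prefers the earliest. By induction, the refined value of a node is the pair at the leaf reached from it by canonical play. In particular, the refined root value names $\Pi$. By Lemma 3.6, (7), and a constant number of repetitions, we can guess $\Pi$ with error at most $1/8$ at cost $O(\Phi(R))$.

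*Step 3: verification.* An *attempt* guesses a root-to-leaf path $P$ in this way and visits it. For each $g\in\partial P$ it runs $\mathrm{Solve}(g)$ to completion, taking as optimal player the one who does not own the parent of $g$.

The attempt then knows the exact values at the leaf of $P$ and on $\partial P$. It computes the values along $P$ and checks whether every move of $P$ is canonical. If so, $P=\Pi$, and (1) gives a correct output. Otherwise it outputs nothing.

Conditional on a correct guess, (6) and Step 2 bound the expected number of steps by $C_1\Phi(R)$, for an absolute constant $C_1$. An attempt that is stopped after $q\ge8C_1\Phi(R)$ steps therefore succeeds with probability at least $3/4$.

Run independent attempts with budgets $q=1,2,4,\dots$ until one succeeds. Let $q_0$ be the first budget that is at least $8C_1\Phi(R)$. The expected cost is at most

$$
q_0+\sum_{j\ge0}2^jq_0\,4^{-j}=3q_0\le48\,C_1\Phi(R).
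$$

This proves (i). ∎

## 4 Consequences

### 4.1 Search Without Ordering Information

On Boolean payoffs, alpha–beta with random move order examines the children of each node in an independent uniformly random order. It stops at the first child that wins for the owner. Let $A(T)$ be its largest expected cost over Boolean assignments.

**Corollary 4.1 (Comparison with one null-window search).** Every region of every tree satisfies $\Phi(R)\le4A(T)$. Hence semi-strong solving with arbitrary real payoffs has expected cost $O(A(T))$, with an absolute constant.

*Proof.* Give the leaves in $R_{\max}$ payoff $1$. For each $c\in\partial R_{\max}$, choose an assignment of $T_c$ with value $0$ on which alpha–beta has expected cost at least $r(c)$. One exists because alpha–beta is a refuting search.

All nodes of $R_{\max}$ have value $1$, and alpha–beta visits all of them. It enters each $c\in\partial R_{\max}$ with probability $1/2$, independently of its choices inside $T_c$. Thus

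$$
A(T)\ge|R_{\max}|+\tfrac12\sum_{c\in\partial R_{\max}}r(c).
$$

Add the symmetric inequality and use $\partial R\subseteq\partial R_{\max}\cup\partial R_{\min}$. ∎

**Corollary 4.2 (Uniform trees).** For fixed $b$, the optimal worst-case expected cost of semi-strongly solving a uniform tree is $\Theta(\lambda_b^d)$.

*Proof.* Let $p_h$ and $q_h$ be the worst expected costs of random-order alpha–beta at height $h$ when the player to move wins and loses, respectively. Then

$$
p_h\le1+q_{h-1}+\tfrac{b-1}2\,p_{h-1},\qquad q_h\le1+b\,p_{h-1}.
$$

Since $\lambda_b>1$ is the dominant root of $\lambda^2=\frac{b-1}2\lambda+b$, we get $A(T)=O(\lambda_b^d)$. Corollary 4.1 gives the upper bound.

Saks and Wigderson (1986) proved that every zero-error randomized algorithm for the root value of this tree reads $\Omega(\lambda_b^d)$ leaves in expectation on some Boolean assignment. Every solver is such an algorithm. ∎

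**Relation to reopening alpha–beta.** Shuffling the moves in Takizawa's algorithm does not achieve this bound. Take $b=2$, distinct integer payoffs, and an independent random order at each node. An optimal-player call (kind $A'$) certifies the continuation of its first child, and also that of its second child if the second is better. This averages $3/2$ continuations. Each continuation (kind $P'$) makes an $A'$ call at both of its children. The expected number of distinct nodes visited is therefore $\Omega(3^{d/2})$, exponentially more than $\lambda_2^d$.

### 4.2 Search with Ordering Information

Proposition 3.3 accepts any estimators, including ones that exploit a move-ordering heuristic.

**Corollary 4.3 (Faster estimators).** Fix $b$ and $\gamma\ge\sqrt b$. Suppose that, on a class of assignments of uniform trees, estimators for both orientations have a known bound $O(\gamma^h)$ on their expected settling time at height $h$. Then some solver has expected cost on this class of $O(d\,b^{d/2})$ if $\gamma=\sqrt b$, and $O(\gamma^d)$ if $\gamma>\sqrt b$.

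*Proof.* Run Algorithm 1 from the root in both orientations. The sets $R_{\max}$, $R_{\min}$ and their boundaries have $O(b^{k/2})$ nodes at depth $k$. By (4), the expected cost is $O\bigl(\sum_{k\le d}b^{k/2}\gamma^{d-k}\bigr)$. ∎

For example, visit all children at Max nodes and only the first child at Min nodes, and then report the largest payoff read. This gives an upper bound in $O(b^{h/2})$ steps, and the bound is exact under ideal ordering. Takizawa's $O(d\,b^{d/2})$ is thus the case $\gamma=\sqrt b$.

**Proposition 4.4 (The idealized count is optimal).** On a uniform tree, a solver that is correct for all real payoffs visits, on every assignment, at least as many nodes as reopening alpha–beta visits in its idealized analysis. For fixed $b$, this number is $\Omega(d\,b^{d/2})$.

*Proof.* As in Proposition 3.1, the solver visits all of $R$. Let $c\in\partial R$ have a Max parent. The value of $T_c$ must be finite when its unread leaves are set to $+\infty$. Otherwise large finite payoffs at those leaves would change the parent's value.

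It follows by induction that the visited part of $T_c$ contains a complete Min strategy, with one child at each Min node and all children at each Max node. The case of a Min parent is symmetric. The region together with one such strategy at each boundary node has exactly the shape of Takizawa's idealized search tree. The region supplies the kinds $P,A',P'$, and the strategies supply the kinds $C,A$.

For $2\le k\le d$, there are $(b-1)(b^{\lfloor k/2\rfloor}-1)$ boundary nodes at depth $k$. Each requires $b^{\lfloor(d-k)/2\rfloor}$ leaves. Every such $k$ contributes $\Omega(b^{d/2})$, and the subtrees are disjoint. ∎

### 4.3 A Gap Between Weak and Semi-Strong Solving

In Corollary 4.1, alpha–beta cannot be replaced by the best weak solver.

**Proposition 4.5 (A necessary depth factor).** There are trees $G_k$ of depth $2k$ on which, for payoffs in $\{-2,-1,0,1,2\}$, zero-error weak solving has worst-case expected cost $O(2^k)$, while every semi-strong solver has worst-case expected cost at least $k\,2^{k-1}$.

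*Proof.* Let $G_0$ be a leaf. The root of $G_{k+1}$ is a Max node. Its first child is a Min node above two copies of $G_k$, and its other children are $2^k$ leaves.

For a Boolean test, evaluate the two copies in random order with a cutoff, and read the extra leaves only if the Min node has value $0$. The worst expected cost $z_k$ satisfies

$$
z_{k+1}\le2+\max\{2z_k,\ \tfrac32z_k+2^k\}.
$$

By induction, $z_k\le4\cdot2^k-2$. Four threshold tests determine the root value, and their proofs contain strategies that secure it.

If all payoffs are equal, every internal node lies in $R_{\max}$. For this region every node lies in $R\cup\partial R$, so $\Phi(R)\ge|G_k|\ge k\,2^{k-1}$. Apply Proposition 3.1. ∎

## 5 Discussion

**What Is Counted.** Theorem 3.8 bounds node visits. Its solver uses optimal Boolean searches for parts of $T$. These can be computed from the shape of $T$ alone, but we give no efficient way to do so, and the constant $C$ is large. Algorithm 1 itself needs only estimators and bounds on their settling times.

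**The Sense of Optimality.** The bound is tight for each tree and each region, in the worst case over payoffs with that region. Particular payoffs can be easier, especially with a good heuristic. Proposition 3.3 carries such savings over whenever they yield better bounds $a(v)$.

**Transpositions.** A finite acyclic game can be unfolded into a tree, so the upper bounds apply to its unfolding. The lower bounds use disjoint subtrees and need not hold when positions are shared. We do not determine the optimal cost in that setting.

## 6 Conclusions

On a known game tree, the zero-error cost of semi-strong solving is, up to an absolute constant, the size of the certified region plus the cost of refuting the moves that leave it. This requires neither ideal ordering, uniform branching, nor distinct values. On uniform trees, the factor $d$ over weak solving is unavoidable under ideal ordering, but it disappears when both tasks are measured by worst-case randomized cost.

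## A Detailed Proofs for Section 3.3

Call a Boolean value *neutral* for a child if it is $0$ under a Max parent or $1$ under a Min parent. Making all subtrees off a path neutral gives two facts.

- If $u$ is an ancestor of $v$, then $B(T_v)\le B(T_u)$.
- Each leaf determines the root value on some assignment, and so must be read with positive probability. Hence every root-to-leaf path costs at most $B(T)$, and $B(T)\ge1$.

### A.1 Proof of Lemma 3.4

(a) By symmetry, suppose the common ancestors belong to Max. Make neutral all subtrees that branch off the paths from the root to the $v_i$ and lie outside the $T_{v_i}$. The root value is then the OR of the values $V(v_i)$. Majority voting gives an algorithm $\mathcal A$ for this OR with error at most $1/6$ and cost at most $K_0B(T)$, where $K_0$ is absolute.

By the minimax principle, each $T_{v_i}$ has a distribution $\mu_i$ on which every algorithm that always costs less than $B(T_{v_i})$ errs with probability greater than $1/3$. Value $0$ has positive probability under $\mu_i$, since answering $1$ costs nothing. Let $\nu_i$ be $\mu_i$ conditioned on value $0$. Let $q_i$ be the expected cost of $\mathcal A$ inside $T_{v_i}$ under the product of the $\nu_j$. Then $\sum_iq_i\le K_0B(T)$.

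To evaluate an assignment of $T_{v_i}$, sample the other subtrees from the $\nu_j$ and simulate $\mathcal A$. If its cost inside $T_{v_i}$ is about to exceed $6q_i$, stop and answer $1$.

The full simulation errs with probability at most $1/6$. Stopping adds an error only on assignments of value $0$. Under $\mu_i$, this has probability at most $1/6$ by Markov's inequality. Hence $B(T_{v_i})\le6q_i$, and $K=6K_0$ suffices.

(b) Consider the members of the set that lie in $T_u$. Let $\alpha(u)$ be the largest size of a subset whose pairwise lowest common ancestors all belong to Max. Define $\omega(u)$ likewise for Min.

We claim that $\alpha(u)\omega(u)$ is at least the number of members in $T_u$. This is clear if $u$ is a member or if there are none. At any other Max node,

$$
\alpha(u)\omega(u)\ge\Bigl(\sum_c\alpha(c)\Bigr)\max_c\omega(c)\ge\sum_c\alpha(c)\omega(c).
$$

Min nodes are symmetric, so the claim follows by induction.

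A set of $m$ nodes thus has a subset of size at least $\sqrt m$ to which (a) applies. Therefore $\sqrt m\,\theta\le K\,B(T)$. ∎

### A.2 Proof of Lemma 3.5

List $\partial P$ as $c_1,\dots,c_k$ in order of nondecreasing depth. Call $c_i$ *decisive* if its value is not neutral. The root value equals the value of the first decisive child. If there is none, it equals the neutral value for the children of the last node of $P$.

Put $\beta_i=B(T_{c_i})$, $M=\sum_i\beta_i$, and

$$
n_i=\lceil\log_2(16M/\beta_i)\rceil\le5M/\beta_i.
$$

Visit $P$, and process $i=1,\dots,k$ in turn. Start a counter at $0$ and repeatedly run the bounded-error algorithm for $T_{c_i}$. Add $1$ for a decisive answer and subtract $1$ otherwise. If the counter reaches $n_i$, declare $c_i$ the first decisive child and stop. If it reaches $-4$, go to the next child. If all children are passed, declare that none is decisive.

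The counter moves in the correct direction with probability at least $2/3$. The gambler's ruin formulas give the following bounds.

- A neutral child is declared decisive with probability at most $2^{-n_i}\le\beta_i/(16M)$. It uses at most $12$ runs in expectation.
- A decisive child is passed with probability at most $1/16$. It uses at most $3n_i$ runs in expectation.

Consider the children up to and including the first decisive one, or all children if none is decisive. They are all classified correctly with probability at least $7/8$, and then no other child is processed. The expected cost spent on them is at most $12M+15M=27M$.

Stopping when the cost off $P$ would exceed $216M$ adds failure probability at most $1/8$. The total error is at most $1/4$. ∎

### A.3 Proof of Lemma 3.6

We use induction on the integer $\beta=B(T)$, over all trees with free nodes allowed. A node with more than two children can be replaced by a chain of binary nodes with the same owner, the new nodes being free. This changes neither the root value nor the cost of reading any set of leaves. So assume that every node has at most two children.

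Let $\varepsilon<1/432$ be a positive absolute constant, chosen at the end, and put $\theta=\varepsilon\beta$ and $m_0=(K/\varepsilon)^2$.

If $\theta<1$, Lemma 3.4(b) shows that $T$ has at most $(K\beta)^2\le m_0$ leaves. Reading them all costs at most $m_0\beta$. From now on assume $\theta\ge1$.

*Decomposition.* Call $v$ *heavy* if $B(T_v)>\theta$. The root is heavy, leaves are not, and ancestors of heavy nodes are heavy. By Lemma 3.4(b), at most $m_0$ heavy nodes have no heavy child. We visit all heavy nodes, at cost at most $m_0\beta$, and treat them as free from then on.

Removing the nodes with two heavy children splits the remaining heavy nodes into at most $2m_0$ downward paths. At each node of such a path, designate a *continuing child*: the heavy child if there is one, and any child otherwise. The other child, if present, is a *side child*. Give a side child $c$ the weight $B(T_c)$, which is at most $\theta$.

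Apply Lemma 3.4(a) separately to the side children with Max parents and to those with Min parents. This shows that the total side weight of a path is at most $2K\beta$. Cut each path into consecutive *segments*, closing a segment as soon as its side weight exceeds $\theta$. Each segment has side weight at most $2\theta$, and each path has at most $2K/\varepsilon+1$ segments.

*Candidates.* A segment maps the value $z$ of its last continuing child to the value $f(z)$ at its top. The map $f$ is a composition of maps $z\mapsto\max(z,y)$ and $z\mapsto\min(z,y)$. It therefore clamps $z$ to an interval, and

$$
f(z)\in\{z,\ f(-\infty),\ f(+\infty)\}.
$$

If no Max node of the segment has a side child, then $f(-\infty)=-\infty$. Otherwise, $f(-\infty)$ is the value of the tree formed by the segment down to the lowest such Max node, together with the side subtrees of that part. The symmetric statement holds for $f(+\infty)$.

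Take these trees as *candidates*. Also take the subtree at the continuing child of each heavy node with no heavy child. The candidates have three properties.

1. Their number is at most some $m=O(\varepsilon^{-3})$ depending only on $\varepsilon$.
2. Each has $B\le432\theta<\beta$, by Lemma 3.5 in the case of segments. A search of a candidate can be simulated in $T$ at no extra cost.
3. The root value $V$ of $T$ is the value of some candidate. Indeed, a node with two heavy children passes on the value of one of them, and a segment passes on either its input or a candidate value.

*Selection.* Initially all candidates are live. In each round, pick a live candidate uniformly at random and find its value $t$ by induction. Compare $V$ and every live candidate's value with $t$, using Boolean searches on $\mathbf 1[x>t]$ and $\mathbf 1[x\ge t]$. If $V=t$, output $t$. Otherwise keep only the candidates whose values lie strictly on the same side of $t$ as $V$.

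Suppose first that no subroutine errs. A candidate of value $V$ then stays live. List the candidates with value above $V$ in nondecreasing order of value. While the $j$-th is live, so are all earlier ones, and picking an earlier one discards it. So it is picked with probability at most $1/j$. The same holds below $V$.

The expected number of rounds is therefore at most $3+2\ln m$. Stop after $\ell=\lceil6(3+2\ln m)\rceil$ rounds, or if no candidate is live, and give an arbitrary answer. Without subroutine errors, this happens with probability at most $1/6$.

Repeat each recursive call $O(\log\ell)$ times and take the most frequent answer, so that it errs with probability at most $1/(12\ell)$. Repeat each Boolean search often enough, depending only on $\varepsilon$, that all comparisons together err with probability at most $1/12$. The overall error is at most $1/3$.

*Cost.* In both cases, $\theta<1$ and $\theta\ge1$, the cost never exceeds

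$$
C_\varepsilon\beta+C'\,\ell\log\ell\cdot L\cdot432\,\varepsilon\beta,
$$

where $C'$ is absolute and $C_\varepsilon\ge m_0$ depends only on $\varepsilon$. Since $\ell=O(\log(1/\varepsilon))$, we can fix $\varepsilon$ so that $432\,C'\varepsilon\,\ell\log\ell\le1/2$. With $L=2C_\varepsilon$, the cost is at most $L\beta$. This completes the induction. ∎
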